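# Nearly Optimal Convergence Time for Polynomial Congestion Games in the Bulletin Board Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to a logarithmic factor, how many rounds of repeated play $n$ players need in the worst case to come within a constant factor of the optimal social cost in an atomic congestion game. The delays are publicly known polynomials of fixed degree $d\ge1$ with nonnegative coefficients, and each player knows only its own strategy set. The answer is $n^{d/(d+1)}$.

We give a learning algorithm for the bulletin board model, where the only feedback is the realized delay of each resource. After a prescribed number $T$ of learning rounds, its expected cost is at most $B_{d+1}+\varepsilon+O_{d,\varepsilon}(n^d/T^{d+1})$ times the optimum, where $B_{d+1}$ is a Bell number. This holds for arbitrary weights and any number of resources and strategies. Both terms are necessary, the second up to logarithms. Even if unweighted players cooperate, compute without limit and broadcast $b$ bits each per round, no protocol guarantees a ratio below $n^d/O(T\log(nb))^{d+1}$ in round $T$. For large $n$, none guarantees $B_{d+1}-\varepsilon$.

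**Categories and Subject Descriptors:** F.2.0 [Analysis of Algorithms and Problem Complexity]: General

**General Terms:** Algorithms, Economics, Theory

**Keywords:** Congestion Games, Learning in Games, Convergence Time, Communication Complexity

## 1. INTRODUCTION

Bounds on the price of anarchy describe a system whose users have finished adapting to each other. In congestion games with polynomial delays of fixed degree, these bounds are constants, and they apply to the long-run average of any no-regret play [2, 25]. Their relevance to a large system depends on how long the adaptation takes.

Kleinberg, Piliouras and Tardos [17] studied adaptation in the *bulletin board model*. All players act at once and afterwards see the delay that occurred on each resource. For $n$ identical jobs on $n$ machines, they showed that the Hedge algorithm keeps the makespan within $O(\log n)$ of optimal, far below what the no-regret property alone ensures. They concluded that the choice of learning algorithm matters greatly, and asked which other algorithms admit strong guarantees.

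We consider the extremal form of this question, in games where players have different strategy sets that only they know. *What is the best guarantee that any learning algorithm can give after $T$ rounds?*

The obstacle is herding. Everyone reads the same board, so everyone may rush to the same apparently idle resource [20]. Players can avoid this by moving one at a time, which takes $n$ rounds. They can also move together in cautious steps, but then the known bounds grow with the size of a strategy [7]. To our knowledge, it was not known whether $o(n)$ rounds suffice in general, or whether some protocol needs only polylogarithmically many.

**Our Results and Techniques.** Fix the degree $d$ and $\varepsilon>0$, and assume that the delay functions are public. Let $\rho(n,T)$ be the best worst-case ratio between the expected social cost in round $T$ and the optimum. We prove that for all large $n$ and all $T$,

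$$\max\left\{B_{d+1}-\varepsilon,\ \frac{n^d}{O(T\log n)^{d+1}}\right\}\ \le\ \rho(n,T)\ \le\ B_{d+1}+\varepsilon+O\!\left(\frac{n^d}{T^{d+1}}\right).$$

Here $B_r$ is the number of partitions of an $r$-element set. Thus no constant ratio is possible when $T=o(n^{d/(d+1)}/\log n)$, and the ratio tends to $B_{d+1}$ when $T=\omega(n^{d/(d+1)})$. For affine delays the transition occurs near $\sqrt n$ rounds and the limit is 2, below the price of anarchy of $5/2$. For quadratic delays it occurs near $n^{2/3}$ rounds and the limit is 5, against a price of anarchy of about $9.58$.

The upper bound uses only the bulletin board and allows weighted players. The lower bounds hold for unweighted players who also see each other's strategies and broadcast polynomially many bits per round. They need no complexity assumption. The round lower bound holds even on acyclic networks of polynomial size, with each player confined to a private subgraph, in which every coarse correlated equilibrium is optimal.

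In our algorithm the board's history determines an optimistic forecast of prices, and each player gives a regularized response to it. The regularizer has a quadratic part that stiffens as load accumulates on a resource, and a higher-degree part that restrains jumps onto idle resources. Together they cancel the forecast error caused by the players' movement.

For the lower bound we give each player a private maze. Every wrong turn passes through a resource common to all the mazes, but a maze viewed alone is uniformly random. We show that the players can, in effect, uncover only $O(\log n)$ turns per round.

Two features of the upper bound should be kept in mind. It concerns play after the learning rounds, and does not control the cost during them. Also, unlike Hedge in [17], it uses the delay functions. Some such knowledge is needed for a bound that is independent of the number of resources, since an idle machine with delay zero reveals nothing about its speed.

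**Prior work.** Sequential improvement dynamics reach a constant approximation in a number of moves that is linear or larger in $n$ [6, 11, 13]. Fast concurrent protocols are known for symmetric games [1, 14], and for unrelated machines in a message-passing model [10]. Awerbuch, Khandekar and Rao [7] solve fractional multicommodity flow on a billboard in time nearly linear in the path length.

The ratio $B_{d+1}$ is attained by a centralized algorithm [19]. Paccagnan and Gairing [23] showed that improving it is NP-hard, and that centrally computed taxes attain it. Our unconditional version of this barrier follows Nisan's reduction from set disjointness [21], with partitions like those of [23]. Our main contribution is the dependence on $T$.

Communication lower bounds for uncoupled dynamics usually concern reaching an equilibrium [8, 15]. The rounds of interaction needed for approximate efficiency have been studied in matching markets and auctions [3, 4, 12], where these papers prove sublogarithmic lower bounds. Our construction is a form of pointer chasing [22]. The idea of hiding each pointer in a set intersection is due to Assadi, Chen and Khanna [5], who used it for exact problems on graph streams.

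Pairing an optimistic forecaster with a regularized responder is the route to acceleration of Wang and Abernethy [26], building on [24]. For affine delays and noiseless fractional feedback, the rate $n/T^2$ is the usual rate of accelerated gradient descent. Higher degrees, where there is no uniform smoothness constant, and feedback from a single sampled profile need the additional arguments below.

## 2. PRELIMINARIES

A player's *regret* is its total expected cost minus the cost of its best fixed strategy against the same play of the others. A *coarse correlated equilibrium* is a distribution over profiles under which no player gains in expectation by committing to a fixed strategy.

We write $\mathrm{TV}$, $\mathrm{KL}$ and $I$ for total variation distance, KL-divergence and mutual information, using natural logarithms. We use the following standard facts.

- Pinsker's inequality: $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.
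- If $Z_1,\dots,Z_k$ are independent, then $\sum_j I(Z_j;J)\le I(Z_1,\dots,Z_k;J)$ for any random variable $J$.
- For independent bounded real $Z_i$ and $r\ge2$, symmetrization and Khintchine's inequality give
$$\mathbf E\Big|\sum_i(Z_i-\mathbf EZ_i)\Big|^r\le C_r\,\mathbf E\Big(\sum_iZ_i^2\Big)^{r/2}.\tag{1}$$
- *Set disjointness* [9]. Suppose $n$ players hold subsets of a $q$-element set that are either pairwise disjoint, or share one element and are otherwise disjoint. A randomized blackboard protocol that distinguishes these cases with error at most $1/10$ uses $\Omega(q/n^2)$ bits.

## 3. SYSTEM ANALYSIS

We define the games in section 3.1 and the algorithm in section 3.2. Section 3.3 states the theorems. We prove the upper bounds in section 3.4 and the lower bounds in section 3.5, leaving three inequalities to section 3.6.

### 3.1 The game and its social cost

Fix an integer $d\ge1$ and put $p=d+1$. A *degree-$d$ game* has $n\ge2$ players and a finite set $E$ of resources with delays
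$$c_e(x)=\sum_{r=1}^pa_{er}x^{r-1},\qquad a_{er}\ge0.$$
These data are public. Player $i$ privately knows a nonempty strategy set $\mathcal S_i\subseteq2^E$ and weights $w_{ie}>0$. The game is *unweighted* if all weights equal 1.

We identify a strategy $S$ of player $i$ with the vector that equals $w_{ie}$ for $e\in S$ and 0 elsewhere. Let $\mathcal X_i$ be the convex hull of these vectors. The *load vector* $L$ of a profile is the sum of its strategies, and its social cost is
$$\mathrm{SC}=\sum_eL_ec_e(L_e).$$
Let $x^*=(x_1^*,\dots,x_n^*)$ be an optimal pure profile, with load $L^*$ and cost $\mathrm{OPT}$.

We use a convex upper bound on the cost of independent play. Lemma 3.9 gives, for $r\ge2$, constants $\alpha_r,\beta_r\ge1$ with $\alpha_r+\beta_r=B_r$ such that independent nonnegative variables satisfy
$$\mathbf E\Big(\sum_iZ_i\Big)^r\le\alpha_r\Big(\sum_i\mathbf EZ_i\Big)^r+\beta_r\sum_i\mathbf EZ_i^r.\tag{2}$$
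From now on, $\sum_{e,r}$ ranges over $e\in E$ and $2\le r\le p$, and $0^0=1$. Define
$$\Phi(v)=\sum_{e,r}\alpha_ra_{er}v_e^r,\qquad g_{ie}=a_{e1}+\sum_{r=2}^p\beta_ra_{er}w_{ie}^{r-1},$$
$$F(x)=\Phi\Big(\sum_ix_i\Big)+\sum_i\langle g_i,x_i\rangle.$$
If the players randomize independently with means $x_i\in\mathcal X_i$, then
$$\mathbf E\,\mathrm{SC}\le F(x),\qquad\text{while}\qquad F(x^*)\le B_p\,\mathrm{OPT}.\tag{3}$$
The first inequality is (2). The second follows from $\sum_i(x_{ie}^*)^r\le(L_e^*)^r$ and $B_r\le B_p$.

### 3.2 The feedback models and the learning algorithm

In a *bulletin board protocol*, all players choose pure strategies simultaneously in each round and then see the delays $c_e(L_e)$. A nonconstant $c_e$ is strictly increasing, so its delay reveals $L_e$. The loads of the other resources will not be needed.

A *$b$-bit broadcast protocol*, for $b\ge1$, is more powerful. In each round the players also see every chosen strategy, together with a $b$-bit message from each player. They may share randomness. Neither model restricts computation.

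Our algorithm is a bulletin board protocol. Its parameters are the horizon $T$, a small constant $\delta\in(0,1]$, and a constant $\gamma=\gamma(d,\delta)$ fixed after Lemma 3.7. Let $L_t$ be the load in round $t$ and $\Lambda_t=L_1+\dots+L_t$. Both are zero for $t\le0$. Put $A_t=\delta T+t$. Before round $t$, everyone can compute the prices and the regularizer
$$y_t=\nabla\Phi\Big(\frac{\Lambda_{t-1}+L_{t-1}}{A_t}\Big),$$
$$R_t(x)=\gamma\sum_{e,r}a_{er}T^{1-r}\Big(n\,\Lambda_{t-1,e}^{r-2}\,x_e^2+n^{r-1}x_e^r\Big).$$

In round $t\le T$, player $i$ solves the convex program
$$x_{i,t}\in\arg\min_{x\in\mathcal X_i}\ \sum_{s=1}^t\langle y_s+g_i,x\rangle+R_t(x).\tag{4}$$
It then plays a random pure strategy $X_{i,t}$ with mean $x_{i,t}$, independently of the others. In each round after $T$, it plays one of $X_{i,1},\dots,X_{i,T}$, chosen uniformly and independently.

### 3.3 Main theorems

**Theorem 3.1.** *For every $d\ge1$ and $\varepsilon>0$ there is a constant $C$ with the following property. For all $n$ and $T\ge1$, there is a bulletin board protocol such that in every $n$-player degree-$d$ game, every round after the $T$-th satisfies*
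$$\mathbf E\,\mathrm{SC}\le\Big(B_{d+1}+\varepsilon+C\,\frac{n^d}{T^{d+1}}\Big)\mathrm{OPT}.$$

The next two theorems show that neither term can be substantially improved.

**Theorem 3.2.** *Let $D=(T+1)\lceil30\log_2(nb)\rceil$ and suppose $D\le n$. For every $b$-bit broadcast protocol there is an unweighted $n$-player game with delays $x^d$ in which some profile has maximum load 1 and yet, with probability at least $7/8$, each of the first $T$ rounds satisfies*
$$\mathrm{SC}\ge\frac{n^d}{D^{d+1}}\,\mathrm{OPT}\qquad\text{and}\qquad\max_eL_e\ge\frac nD.$$
*The game can be chosen to have either one of the following properties.*

*(a) It has at most $100n^4$ resources.*

*(b) After adding arcs of zero delay, it is a routing game on an acyclic network of size $\mathrm{poly}(n,b)$ in which each player is confined to a private subgraph. Every player has a weakly dominant strategy, and every coarse correlated equilibrium has cost $\mathrm{OPT}$.*

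In case (a) the number of resources does not depend on $b$. The bound therefore applies even if each player publishes, to polynomially many bits, its probability of using each resource.

**Theorem 3.3.** *For every $d\ge1$ and $\varepsilon\in(0,1)$ there is $n_0$ such that the following holds for all $n\ge n_0$, $T$ and $b$. Every $b$-bit broadcast protocol has $\mathbf E\,\mathrm{SC}>(B_{d+1}-\varepsilon)\mathrm{OPT}$ in round $T$ on some unweighted $n$-player game with delays $x^d$ and size $\mathrm{poly}(n,T,b)$.*

**Corollary 3.4.** *Fix $d\ge1$ and $\varepsilon\in(0,1)$, and let $n\ge n_0$. The best ratio $\rho$ that $b$-bit broadcast protocols can guarantee in round $T$ of degree-$d$ games satisfies*
$$\max\Big\{B_{d+1}-\varepsilon,\ \frac{n^d}{(70\,T\log_2(nb))^{d+1}}\Big\}\le\rho\le B_{d+1}+\varepsilon+O_{d,\varepsilon}\Big(\frac{n^d}{T^{d+1}}\Big).$$
*The same bounds, with $b=1$, hold for bulletin board protocols. They hold for both weighted and unweighted games.*

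*Proof.* For the upper bound, use Theorem 3.1 with horizon $T-1$. For $T=1$, use the rule at the end of its proof. For the lower bound, use Theorems 3.2 and 3.3, noting that $D\le62\,T\log_2(nb)$ and $(62/70)^p<7/8$. If $D>n$, the second term of the maximum is less than 1. $\square$

In unweighted games, this convergence time is compatible with the no-regret property, at the price of a larger constant.

**Corollary 3.5.** *Fix $\zeta>0$ and a total number $H$ of rounds. For unweighted degree-$d$ games there is a bulletin board algorithm with regret $O(\sqrt H)$ against arbitrary opponents, where the constant depends on the game and on $\zeta$. If all players use it, every round after the first $O_d(n^{d/(d+1)})$ satisfies*
$$\mathbf E\,\mathrm{SC}\le(d+1)(B_{d+1}+1)\,\mathrm{OPT}+\zeta.$$

### 3.4 Analysis of the algorithm

In this section, $C$ denotes constants that depend only on $d$ and $\delta$. Let $\mu_t=\sum_ix_{i,t}$ be the intended load and $\xi_t=L_t-\mu_t$ the sampling noise. Set $x_{i,0}=\mu_0=\xi_0=0$. Write $\bar X_i=\frac1T\sum_{t\le T}X_{i,t}$ and $\bar L=\Lambda_T/T$. By (3), it suffices to bound $\mathbf EF(\bar X)$.

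We measure the movement of a sequence of vectors $v=(v_0,\dots,v_T)$ by
$$V(v)=\sum_{t=1}^T\sum_{e,r}a_{er}T^{1-r}\Big(\Lambda_{t-2,e}^{r-2}\,(v_{t,e}-v_{t-1,e})^2+|v_{t,e}-v_{t-1,e}|^r\Big).$$
This quantity appears with opposite signs in the next two lemmas. Both hold for every realization of the play.

**Lemma 3.6.**
$$\sum_{t=1}^T\sum_i\langle y_t+g_i,\,x_{i,t}-x_i^*\rangle\le\sum_iR_T(x_i^*)-\gamma V(\mu).$$

*Proof.* Fix $i$ and omit its index. Let $O_t$ be the objective in (4), with $O_0=R_0$. Since $R_t\ge R_{t-1}$,
$$O_t(x_t)\ge O_{t-1}(x_t)+\langle y_t+g,x_t\rangle.$$
For $t\ge2$, first-order optimality of $x_{t-1}$ and Lemma 3.10 give
$$O_{t-1}(x_t)\ge O_{t-1}(x_{t-1})+R_{t-1}(|x_t-x_{t-1}|),$$
with absolute values taken coordinatewise. For $t=1$ this is an equality. Summing over $t$ and using $O_T(x_T)\le O_T(x^*)$, we get
$$\sum_t\langle y_t+g,x_t-x^*\rangle\le R_T(x^*)-\sum_tR_{t-1}(|x_t-x_{t-1}|).$$
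Now sum over the players and apply $|\sum_iz_i|^k\le n^{k-1}\sum_i|z_i|^k$ with $k=2$ and $k=r$. $\square$

**Lemma 3.7.** *There is a constant $C_0=C_0(d,\delta)$, independent of $\gamma$, such that*
$$(1+\delta)^{-d}\,T\,\Phi(\bar L)\le T\,\Phi(L^*)+\sum_{t=1}^T\langle y_t,L_t-L^*\rangle+C_0V(L).$$

*Proof.* Let $\Psi_t(v)=A_t\Phi(v/A_t)$ and $\hat\Lambda_t=\Lambda_{t-1}+L_{t-1}$, so that $y_t=\nabla\Psi_t(\hat\Lambda_t)$. Using convexity twice, and $A_t=A_{t-1}+1$,
$$\Psi_t(\hat\Lambda_t)+\langle y_t,L^*-L_{t-1}\rangle\le\Psi_t(\Lambda_{t-1}+L^*)\le\Psi_{t-1}(\Lambda_{t-1})+\Phi(L^*).$$
Put $\Delta_t=L_t-L_{t-1}=\Lambda_t-\hat\Lambda_t$ and
$$\mathrm{err}_t=\Psi_t(\Lambda_t)-\Psi_t(\hat\Lambda_t)-\langle y_t,\Delta_t\rangle.$$
Then
$$\Psi_t(\Lambda_t)\le\Psi_{t-1}(\Lambda_{t-1})+\Phi(L^*)+\langle y_t,L_t-L^*\rangle+\mathrm{err}_t.$$
These inequalities telescope. We have $\Psi_0(0)=0$ and $\Psi_T(\Lambda_T)\ge(1+\delta)^{-d}T\Phi(\bar L)$, so it remains to bound the errors.

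By Taylor's theorem and $A_t\ge\delta T$,
$$\mathrm{err}_t\le C\sum_{e,r}a_{er}T^{1-r}\max(\Lambda_{t,e},\hat\Lambda_{t,e})^{r-2}\Delta_{t,e}^2.$$
In each coordinate, $L_{t-1}\le\Lambda_{t-2}+|\Delta_{t-1}|$. Hence
$$\max(\Lambda_t,\hat\Lambda_t)\le\Lambda_{t-2}+2L_{t-1}+|\Delta_t|\le3\Lambda_{t-2}+2|\Delta_{t-1}|+|\Delta_t|,$$
and so
$$\max(\Lambda_t,\hat\Lambda_t)^{r-2}\Delta_t^2\le C\big(\Lambda_{t-2}^{r-2}\Delta_t^2+|\Delta_{t-1}|^r+|\Delta_t|^r\big).$$
Since $\Delta_0=0$, summing gives $\sum_t\mathrm{err}_t\le C_0V(L)$. $\square$

We now fix $\gamma=2^dC_0$.

**Proof of Theorem 3.1:** Since $L=\mu+\xi$, we have $C_0V(L)\le\gamma V(\mu)+\gamma V(\xi)$. When we add Lemmas 3.6 and 3.7, the terms $\gamma V(\mu)$ cancel. The price $y_t$ is determined before round $t$, so $\mathbf E\langle y_t,\xi_t\rangle=0$. Also $\mathbf EX_{i,t}=\mathbf Ex_{i,t}$. Taking expectations and dividing by $T$ gives
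$$(1+\delta)^{-d}\,\mathbf EF(\bar X)\le F(x^*)+\frac1T\,\mathbf E\sum_iR_T(x_i^*)+\frac\gamma T\,\mathbf EV(\xi).\tag{5}$$
By Lemma 3.11, the last term is at most $(C/T)\,\mathbf EF(\bar X)$.

For the middle term, put $\nu=n^{d/p}/T$. For $2\le r\le p$ we have $n^{r-1}/T^r\le\nu^r$, because $(r-1)/r\le d/p$. Using $\Lambda_{T-1}\le T\bar L$ and $\sum_i(x_{ie}^*)^k\le(L_e^*)^k$, we obtain
$$\frac1T\sum_iR_T(x_i^*)\le\gamma\sum_{e,r}a_{er}\Big(\bar L_e^{r-2}(\nu L_e^*)^2+(\nu L_e^*)^r\Big).$$
By Young's inequality, $\gamma\bar L_e^{r-2}(\nu L_e^*)^2\le\delta\bar L_e^r+C(\nu L_e^*)^r$. Likewise, any constant multiple of $\nu^r$ is at most $\delta+C\nu^p$. As $\alpha_r\ge1$, it follows that
$$\frac1T\sum_iR_T(x_i^*)\le\delta F(\bar X)+(\delta+C\nu^p)F(x^*).$$
Substituting into (5), and using (3) and $\nu^p=n^d/T^{d+1}$,
$$\Big((1+\delta)^{-d}-\delta-\frac CT\Big)\mathbf EF(\bar X)\le\Big(1+\delta+C\frac{n^d}{T^{d+1}}\Big)B_p\,\mathrm{OPT}.$$
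Taking $\delta$ small enough in terms of $d$ and $\varepsilon$ proves the theorem for $T\ge T_0:=C/\delta$.

For $T<T_0$, each player instead always plays a strategy minimizing its stand-alone cost $\sum_{e\in S}w_{ie}c_e(w_{ie})$. The sum of these minima is at most $\mathrm{OPT}$. Since $(\sum_iz_i)^r\le n^d\sum_iz_i^r$ for $z_i\ge0$ and $r\le p$, the social cost is at most $n^d\,\mathrm{OPT}$ from the first round on. This is within the claimed bound if its constant is at least $T_0^{d+1}$. $\square$

**Proof of Corollary 3.5:** Run Theorem 3.1 with $T=O_d(n^{d/p})$ large enough to give the ratio $B_p+1$. We then continue with multiplicative updates, which descend the potential as in [18].

Let $\bar c=1+\sum_ec_e(n)$, let $\eta\le1/2$ be small, and put $\eta'=\eta/(\bar c\sqrt H)$. Player $i$ forms a distribution $\sigma_i$ by mixing its final distribution with the uniform one on $\mathcal S_i$, giving the latter weight $\eta$. After each later round it computes, from the board and the delay functions, the cost $\lambda_i(S)$ that each $S$ would have had. It then updates
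$$\sigma_i(S)\leftarrow\sigma_i(S)\big(1+\eta'(\langle\sigma_i,\lambda_i\rangle-\lambda_i(S))\big).$$
This preserves total mass. Each $\sigma_i(S)$ starts at $\eta/|\mathcal S_i|$ or more and never exceeds 1. Using $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, the regret against any opponents is at most
$$T\bar c+\frac{\ln(|\mathcal S_i|/\eta)}{\eta'}+\eta'H\bar c^2=O(\sqrt H).$$

Now suppose everyone uses this algorithm. Rosenthal's potential $\sum_e\sum_{k=1}^{L_e}c_e(k)$ lies between $\mathrm{SC}/p$ and $\mathrm{SC}\le n\bar c$. Its expectation is multilinear in $(\sigma_i)$. The partial derivative in $\sigma_i(S)$ is the conditional expectation of $\lambda_i(S)$, plus a term independent of $S$.

The initial mixing raises the expected potential by at most $n^2\bar c\eta$. In each update, the first-order change has conditional expectation $-\eta'$ times a sum of variances, so it is nonpositive. Each $\sigma_i$ moves by at most $\eta/\sqrt H$ in $\ell_1$, so the remainder is at most $n^3\bar c\eta^2/H$. The expected potential therefore never exceeds $(B_p+1)\mathrm{OPT}+2n^3\bar c\eta$. Choose $\eta\le\zeta/(2pn^3\bar c)$. $\square$

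### 3.5 The lower bounds

Let $\ell=\lceil30\log_2(nb)\rceil$ and $K=2^\ell$, so that $D=(T+1)\ell$. Let $W=100n^3$ in case (a) of Theorem 3.2, and $W=K^6$ in case (b). The resources form $D$ *levels* $(t,j)\in[T+1]\times[\ell]$. Each level has $W$ resources, labeled by $[W]$.

**Strategy sets.** A *tree* assigns a label in $[W]$ to every nonempty binary string of length at most $\ell$. A player's input $h$ consists of one tree $h_t(a)$ for each $t\in[T+1]$ and $a\in\{0,1\}^\ell$.

Its strategies are named by sequences $z=(z_1,\dots,z_{T+1})$ of $\ell$-bit strings, with the convention $z_0=0^\ell$. At level $(t,j)$, strategy $z$ uses the resource whose label the tree $h_t(z_{t-1})$ assigns to the first $j$ bits of $z_t$. Thus the leaf reached in one tree selects the next tree.

**The random game.** Given $h$ and $z$, let $u_{t,j}$ be the label that $h_t(z_{t-1})$ assigns to the first $j$ bits of $z_t$ with the $j$-th bit flipped. Put $u_t=(u_{t,1},\dots,u_{t,\ell})$ and $Y_t=(z_t,u_t)$. Let $\mathbb P$ be the law under which $h$ and $z$ are independent and uniform. Under $\mathbb P$, the blocks $Y_1,\dots,Y_{T+1}$ are independent and uniform.

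To generate the game, draw a uniform sequence $u$, common to all players, and independent uniform sequences $z^1,\dots,z^n$. Put $Y_t^i=(z_t^i,u_t)$. Then draw the inputs independently, with $h^i\sim\mathbb P(\,\cdot\mid Y=Y^i)$. In other words, the $D$ labels just off the path $z^i$ are set to $u$, and all other labels are independent and uniform.

Call $z^i$ the *planted* strategy of player $i$, and call the $D$ resources specified by $u$ the *traps*. Every $z\ne z^i$ uses a trap, at the first level where it differs from $z^i$.

**Transcripts.** Fix the protocol's random coins. We let each player's message in a round contain a name $z$ of its strategy, the $D$ labels of that strategy, and its $b$ extra bits. These messages determine all feedback. Each has at most $b'=b+D(1+6\ell)\le8nb\ell$ bits. We define the protocol arbitrarily on impossible histories.

Let $P$ be the joint law of $\mathbf Y=(Y^1,\dots,Y^n)$ and the transcript $\pi$ of the first $T$ rounds.

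**Lemma 3.8.** *There is a law $Q$ of $(\mathbf Y,\pi)$ under which each $z_{T+1}^i$ is uniform and independent of $\pi$, and*
$$\mathrm{TV}(P,Q)\le nT\sqrt{b'/K}.$$

*Proof.* For a transcript $\pi$, let $\mathcal A_{i,t}$ be the set of inputs with which player $i$, shown the earlier rounds of $\pi$, would send its first $t$ messages in $\pi$. The set $\mathcal A_{i,0}$ contains all inputs. Let $U$ be the law of $\mathbf Y$. The inputs are independent given $\mathbf Y$, so
$$P(\mathbf Y,\pi)=U(\mathbf Y)\prod_i\mathsf p_i,\qquad\mathsf p_i=\mathbb P(\mathcal A_{i,T}\mid Y^i).$$

A *simulated* player $i$ has no fixed input. In round $t$ it draws a fresh input from $\mathbb P(\,\cdot\mid\mathcal A_{i,t-1},Y_{\le t}^i)$ and sends the message prescribed for that input. If the conditioning event is null, it sends a default message. Let $\mathsf q_i$ be the product, over the rounds, of the conditional probabilities that it sends its messages in $\pi$.

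Let $Q$ be the law when all players are simulated, and $Q^i$ the law when all but $i$ are simulated:
$$Q=U\prod_j\mathsf q_j,\qquad Q^i=U\,\mathsf p_i\prod_{j\ne i}\mathsf q_j.$$
No simulated player consults block $T+1$, so $Q$ has the required independence.

*Reduction to one real player.* If $\mathsf p_i>0$, then every $\mathbb P(\mathcal A_{i,t}\mid Y^i_{\le s})$ is positive, and
$$\mathsf q_i=\prod_{t=1}^T\frac{\mathbb P(\mathcal A_{i,t}\mid Y_{\le t}^i)}{\mathbb P(\mathcal A_{i,t-1}\mid Y_{\le t}^i)}>0.$$
Regrouping the factors and applying Bayes' rule gives, in this case,
$$\theta_i:=\frac{\mathsf p_i}{\mathsf q_i}=\prod_{t=1}^T\frac{\mathbb P(\mathcal A_{i,t}\mid Y_{\le t+1}^i)}{\mathbb P(\mathcal A_{i,t}\mid Y_{\le t}^i)}=\prod_{t=1}^T\frac{\mathbb P(Y_{t+1}^i\mid\mathcal A_{i,t},Y_{\le t}^i)}{\mathbb P(Y_{t+1}^i)}.\tag{6}$$
Set $\theta_i=0$ if $\mathsf p_i=0$. With respect to $Q$, the law $Q^i$ has density $\theta_i$ and $P$ has density $\prod_i\theta_i$. Therefore
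$$\mathrm{TV}(P,Q)=\mathbf E_Q\Big(1-\prod_i\theta_i\Big)_+\le\sum_i\mathbf E_Q(1-\theta_i)_+=\sum_i\mathrm{TV}(Q^i,Q).\tag{7}$$

*One real player.* Generate $Q^i$ as follows. Draw $(h,z)\sim\mathbb P$ for player $i$, which determines $u$ and $Y=Y^i$. Independently, draw the other players' planted strategies and simulation coins. Condition on these latter draws.

Let $M_t$ be player $i$'s message in round $t$. The simulated messages in round $t$ are functions of the earlier transcript and $u_{\le t}$. By induction on $t$:

1. The first $t$ rounds of $\pi$ are determined by $(M_{\le t},Y_{\le t})$.
2. $M_{\le t}$ is determined by $(h,z_{<t})$.
3. Given $Y_{\le t}$, specifying $M_{\le t}$ is the same as specifying that $h$ lies in the corresponding set $\mathcal A_{i,t}$.

By (6) and the third fact,
$$\mathbf E\ln\theta_i=\sum_{t=1}^TI(Y_{t+1};M_{\le t},Y_{\le t}).$$

Fix $t$, and put $G=(h_1,\dots,h_t,z_{<t})$ and $J=(M_{\le t},G)$. By the second fact, $(z_t,z_{t+1})$ is uniform and independent of $(h,J)$. The blocks $Y_{\le t}$ are determined by $(G,z_t)$. The block $Y_{t+1}$ is determined by the tree $h_{t+1}(z_t)$ and the independent string $z_{t+1}$. Hence
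$$\begin{aligned}I(Y_{t+1};M_{\le t},Y_{\le t})&\le I\big(h_{t+1}(z_t);J,z_t\big)=\frac1K\sum_aI\big(h_{t+1}(a);J\big)\\&\le\frac1K\,I(h_{t+1};J)=\frac1K\,I(h_{t+1};M_{\le t}\mid G)\le\frac{tb'}K.\end{aligned}$$
Here we used that the $K$ trees $h_{t+1}(a)$ are identically distributed, and independent of each other and of $G$.

Summing over $t$ and removing the conditioning gives $\mathrm{KL}(Q^i\|Q)\le T^2b'/K$. Pinsker's inequality and (7) complete the proof. $\square$

**Proof of Theorem 3.2:** Since $T\le n$ and $\ell\ge30$,
$$100\,n^2T^2b'\le800\,\ell\,(nb)^5\le2^{5\ell/6}\cdot2^{\ell/6}=K.$$
Thus $\mathrm{TV}(P,Q)\le1/10$. Under $Q$, the probability that any player names its planted strategy in the first $T$ rounds is at most $nT/K\le1/200$. Under $P$ it is therefore at most $0.105$, for every choice of the protocol's coins.

Next we define a good event $\mathcal G$ for the random game.

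- In case (a), $\mathcal G$ says that the planted strategies are pairwise disjoint. It fails with probability at most $D\binom n2/W\le1/200$.
- In case (b), $\mathcal G$ says that at each level all independently drawn labels, including the trap, are distinct. There are at most $nK^2$ such labels per level, so it fails with probability at most $D(nK^2)^2/W\le1/200$.

Since $0.105/0.995<1/8$, some game in $\mathcal G$ has the following property. With probability at least $7/8$ over the protocol's coins, every player uses a trap in each of the first $T$ rounds.

In such a round the $D$ traps carry total load at least $n$. So some load is at least $n/D$, and by convexity $\mathrm{SC}\ge D(n/D)^{d+1}$. The planted profile has maximum load 1 and cost $nD$. This is optimal, because every strategy contains $D$ resources. Both bounds follow, and in case (a) there are $DW\le100n^4$ resources.

In case (b), no other player can use a resource of player $i$'s planted strategy. That strategy always costs $D$, the least possible, so it is weakly dominant. In a coarse correlated equilibrium every player therefore has expected cost exactly $D$.

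For the network, make each resource an arc. Add zero-delay arcs from a source to the first level, from the head of each resource to the tail of every resource in the next level, and from the last level to a sink. This public graph does not depend on the inputs. Player $i$ may use the connecting arcs that join consecutive resources of its strategies, and those that begin or end one. Its labels within a level are distinct, so each of its resources identifies a single node of a single tree. Its source-sink paths are therefore exactly its strategies. $\square$

**Proof of Theorem 3.3:** Let $q\ge n$ be a prime, and split $\mathbb F_q$ into nonempty sets $N_1,\dots,N_n$, each of size at most $2q/n$. The resources are the $m=q^p$ polynomials $f$ over $\mathbb F_q$ of degree at most $d$.

Take a set disjointness instance $Z_1,\dots,Z_n\subseteq\mathbb F_q$. We may assume the sets are nonempty, since this can be checked with $n$ bits. Give player $i$ the strategies
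$$\{f:f(a)\in N_i\},\qquad a\in Z_i.$$

If the sets have a common element, then choosing it puts load 1 on every resource, so $\mathrm{OPT}\le m$.

If the sets are disjoint, every profile uses distinct points $a_1,\dots,a_n$. For uniform $f$, the events $f(a_i)\in N_i$ are then $p$-wise independent. Expand $\mathbf E_fL_f^p$ and group the index tuples by their pattern of equalities, which is a partition of $[p]$. A partition with $k$ blocks contributes the probability that $k$ independent uniform points lie in different sets $N_i$. This probability is at least $1-p^2/n$. So for $n\ge n_0$, every profile costs at least
$$mB_p(1-p^2/n)\ge m(B_p-\varepsilon/2).$$

Suppose a protocol guarantees the ratio $B_p-\varepsilon$ in round $T$ on these games. In the intersecting case, Markov's inequality shows that the cost is below $m(B_p-\varepsilon/2)$ with probability at least $\varepsilon/(2B_p)$. In the disjoint case this never happens. A strategy is described by its point $a$, so a constant number of repetitions solves disjointness with $O_{d,\varepsilon}(nT(b+\log q))$ bits. For a suitable $q=\mathrm{poly}(n,T,b)$, this contradicts the $\Omega(q/n^2)$ bound. $\square$

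### 3.6 Technical lemmas

The first lemma is an additive form of Rosenthal's inequality for nonnegative variables, whose best constant is known to be the Bell number [16].

**Lemma 3.9.** *For every integer $r\ge2$ there are $\alpha_r,\beta_r\ge1$ with $\alpha_r+\beta_r=B_r$ for which (2) holds.*

*Proof.* Let $\kappa_j=\sum_i\mathbf EZ_i^j$. Expanding the power and grouping index tuples by their pattern of equalities gives
$$\mathbf E\Big(\sum_iZ_i\Big)^r\le\sum_{\mathcal P}\prod_{S\in\mathcal P}\kappa_{|S|},$$
where $\mathcal P$ ranges over the partitions of $[r]$. By Hölder's inequality,
$$\kappa_j\le\kappa_1^{(r-j)/(r-1)}\kappa_r^{(j-1)/(r-1)}.$$
Put $s=(|\mathcal P|-1)/(r-1)$. The product for $\mathcal P$ is then at most
$$(\kappa_1^r)^s\kappa_r^{1-s}\le s\kappa_1^r+(1-s)\kappa_r.$$
Let $\alpha_r$ and $\beta_r$ be the sums of $s$ and of $1-s$ over all partitions. The finest and coarsest partitions show that both are at least 1. $\square$

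**Lemma 3.10.** *For $u,v\ge0$ and $r\ge2$, we have $u^r-v^r-rv^{r-1}(u-v)\ge|u-v|^r$.*

*Proof.* The left side is the integral of $r(r-1)s^{r-2}|u-s|$ over the interval between $u$ and $v$. Replace $s^{r-2}$ by the lower bound $(s-\min(u,v))^{r-2}$. The integral becomes $|u-v|^r$ if $u\ge v$, and $(r-1)|u-v|^r$ otherwise. $\square$

**Lemma 3.11.** *In the setting of section 3.4, $\mathbf EV(\xi)\le C\,\mathbf EF(\bar X)$.*

*Proof.* Since $\Lambda_t$ is nondecreasing and $\xi_0=0$,
$$V(\xi)\le C\sum_{e,r}a_{er}T^{1-r}\sum_{t=1}^T\big(\Lambda_{t-1,e}^{r-2}\xi_{t,e}^2+|\xi_{t,e}|^r\big).$$
Fix $e$ and $r$, and omit the index $e$. Let $\Gamma_t=\sum_iX_{i,t}^2=\sum_iw_iX_{i,t}$, and note that $\Gamma_t\le L_t^2$.

Condition on the first $t-1$ rounds, which fixes $\Lambda_{t-1}$. By (1),
$$\mathbf E\xi_t^2\le C\,\mathbf E\Gamma_t,\qquad\mathbf E|\xi_t|^r\le C\,\mathbf E\Gamma_t^{r/2}\le C\,\mathbf E[L_t^{r-2}\Gamma_t].$$
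Both $\Lambda_{t-1}$ and $L_t$ are at most $\Lambda_T$. So the expectation of the sum over $t$ is at most
$$C\,\mathbf E\Big[\Lambda_T^{r-2}\sum_t\Gamma_t\Big]=CT^{r-1}\,\mathbf E\Big[\bar L^{r-2}\sum_iw_i\bar X_i\Big]\le CT^{r-1}\,\mathbf E\Big[\bar L^r+\sum_iw_i^{r-1}\bar X_i\Big].$$
The last step uses $\bar L^{r-2}w_i\le\bar L^{r-1}+w_i^{r-1}$. Multiply by $a_{er}T^{1-r}$ and sum over $e$ and $r$. The lemma follows because $\alpha_r,\beta_r\ge1$. $\square$

## 4. SUMMARY

In degree-$d$ congestion games with public delays and private strategy sets, reaching any constant ratio above $B_{d+1}$ takes $n^{d/(d+1)}$ rounds in the worst case, up to a logarithmic factor. Concurrent learning is thus polynomially faster than letting every player move in turn, but it cannot be made polylogarithmic. The realized delays are nearly all the feedback that helps: a broadcast channel of polynomial capacity saves at most a logarithmic factor in time, and does not improve the limiting ratio.

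We leave open whether that logarithmic factor can be removed, and whether one protocol can meet the bound of Theorem 3.1 in every round at once. Our lower bound also relies on private subgraphs, so it does not settle routing games in which every player may use every arc.
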